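# NECESSARY CONDITIONS FOR THE GENERALIZED PROBLEM OF BOLZA WITH ARBITRARY GROWTH IN THE ADJOINT VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard necessary conditions for Bolza problems with an extended-real-valued Lagrangian $L$ require the subgradients $(w,q)$ of $L$ near the minimizer to obey a bound on $|w|$ that is linear in $|q|$. Here the linear function is replaced by an arbitrary nondecreasing one. The data are lower semicontinuous, and $L$ is suitably bounded below on a tube but need not be convex in the velocity. We obtain an adjoint function that is continuous with values in $\mathbb R^n\cup\{\infty\}$ and satisfies the Euler-Lagrange and Weierstrass conditions where it is finite. Up to a null set, it can be infinite only where the optimal velocity lies on the boundary of the convex hull of the admissible velocities. The normal conditions follow when an Osgood condition along the minimizer is combined with an interiority or endpoint qualification, and the Osgood threshold is sharp. For Lagrangians convex in the velocity, the partially convexified Hamiltonian inclusion holds as well.

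**Key words.** Problem of Bolza, nonsmooth analysis, Euler-Lagrange condition, Hamiltonian condition, Osgood condition, partial regularity

**AMS subject classifications.** 49K05, 49K15, 49J52

## 1. Introduction

The generalized problem of Bolza is

$$(\mathcal P)\qquad \text{minimize}\quad \Lambda[x]:=l(x(a),x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt$$

over arcs, that is, absolutely continuous functions $x:[a,b]\to\mathbb R^n$. Constraints on endpoints and velocities are expressed by letting $l$ and $L$ take the value $\infty$. The associated Hamiltonian is $H(t,x,q):=\sup_v\{\langle q,v\rangle-L(t,x,v)\}$.

Loewen and Rockafellar [12, Theorem 2.1] showed that a minimizer satisfies the partially convexified Euler-Lagrange inclusion in either a normal or a degenerate form, the normal form being equivalent to a Hamiltonian inclusion. They assumed convexity in $v$, epi-continuity in $x$, and the estimate

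$$|w|\le\kappa(t)(1+|q|)\quad\text{for all }(w,q)\in\partial L(t,x,v) \tag{1.1}$$

on a tube around the minimizer.

Convexity is now known to be unnecessary for the Euler-Lagrange inclusion. See Ioffe and Rockafellar [11] for finite Lagrangians, and Ioffe [9] and Vinter and Zheng [16] for differential inclusions. The closest results for extended-valued data are Clarke's theorems under bounded slope and generalized Tonelli-Morrey conditions [5], with the refinements of Ioffe [10]; the book of Bettiol and Vinter [2] gives a recent account. These results retain (1.1) or its geometric counterpart, the Aubin property. The same linear growth appears in Clarke's strong Lipschitz condition on $H$ [3, Chap. 4], which he later relaxed by means of auxiliary Hamiltonians [4].

Linear growth excludes simple Hamiltonians such as $|x|\,|q|^2$ at $x=0$. It cannot merely be deleted, since Ball and Mizel [1] found minimizers of smooth problems that have no adjoint arc. For finite, locally Lipschitz, coercive Lagrangians convex in $v$, Tonelli's regularity theory offers a substitute. In the form given by Clarke and Vinter [7], it yields the Euler inclusion on an open set of full measure. That theory does not allow velocity constraints.

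This paper replaces $1+|q|$ in (1.1) by an *arbitrary* nondecreasing function $\omega(|q|)$. We add a lower bound on $L$, and drop convexity and epi-continuity. The adjoint function becomes a continuous curve in the sphere $\mathbb R^n\cup\{\infty\}$, and there are three regimes.

- For arbitrary $\omega$, the necessary conditions hold wherever the curve is finite. This includes almost every time at which the optimal velocity is interior to the convex hull of the admissible ones.
- If $\int^\infty ds/\omega(s)=\infty$, the curve is finite everywhere or nowhere. This growth restriction is needed only along the minimizer. The conclusion fails for every $\omega$ with a convergent integral.
- If $\omega$ is linear, the known alternative between normal and degenerate conditions holds. It fails for every $\omega$ with $\omega(s)/s\to\infty$.

Section 2 states the results and Sections 3–6 prove them. Section 7 contains the counterexamples. Section 8 treats Hamiltonians that are Lipschitz in $x$ for bounded $q$. State constraints are not considered.

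## 2. The Main Result

Arcs carry the norm $\|x\|=|x(a)|+\int_a^b|\dot x|\,dt$. Let $\bar x$ be an arc for which $l(\bar x(a),\bar x(b))$ is finite and $\bar L(t):=L(t,\bar x(t),\dot{\bar x}(t))$ is integrable. Fix $\varepsilon>0$ and a positive integrable function $\delta$, and put

$$\begin{aligned}\Omega_t&:=\{x:|x-\bar x(t)|<\varepsilon\},\\ T(t)&:=\{(x,v):x\in\Omega_t,\ |v-\dot{\bar x}(t)|<\delta(t),\ L(t,x,v)<\bar L(t)+\delta(t)\},\\ V(t)&:=\{v:(\bar x(t),v)\in T(t)\}.\end{aligned}$$

We write $\partial$ and $\partial^\infty$ for the limiting and singular subgradient sets, generated from regular subgradients as in [14, Definition 8.3]. They are always taken with $t$ fixed. The closed unit ball is $\mathbb B$, and $s_+=\max\{s,0\}$. Hypotheses (H1)–(H4) are listed after the statements.

**THEOREM 2.1.** *Assume* (H1)–(H4). *Suppose that $\Lambda[x]\ge\Lambda[\bar x]$ for every arc $x$ with $\|x-\bar x\|<\varepsilon$ and $(x(t),\dot x(t))\in T(t)$ a.e. Then there is a continuous map $p$ from $[a,b]$ into the one-point compactification $\mathbb R^n\cup\{\infty\}$, locally absolutely continuous on the relatively open set $G:=\{t:p(t)\ne\infty\}$, with the following properties.*

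(a) $\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\}$ *for a.e. $t\in G$.*

(b) *If $a,b\in G$, then $(p(a),-p(b))\in\partial l(\bar x(a),\bar x(b))$.*

(c) *For a.e. $t\in G$, one has $L(t,\bar x(t),v)\ge\bar L(t)+\langle p(t),v-\dot{\bar x}(t)\rangle$ for all $v\in V(t)$.*

(d) *For a.e. $t\notin G$, the velocity $\dot{\bar x}(t)$ is a boundary point of $\operatorname{co}V(t)$.*

(e) *If $l(\xi,\zeta')\le l(\xi,\zeta)+k|\zeta'-\zeta|$ for all $\xi$ near $\bar x(a)$ and $\zeta,\zeta'$ near $\bar x(b)$, then $b\in G$ and $|p(b)|\le k$. The symmetric statement holds at $a$.*

*If $L$ is convex in $v$, then* (c) *holds for all $v\in\mathbb R^n$, and*

(a′) $\dot p(t)\in\operatorname{co}\{w:(-w,\dot{\bar x}(t))\in\partial H(t,\bar x(t),p(t))\}$ *for a.e. $t\in G$.*

*If $\omega$ is a multiple of $1+s$, then, without convexity or* (H3), *either some arc on $[a,b]$ satisfies* (a) *and* (b), *or some nonzero arc on $[a,b]$ satisfies them with $\partial^\infty$ in place of $\partial$.*

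The last two alternatives are the *normal* and *degenerate* conditions of [12]. That final assertion is known [12, 5]. We include a short proof to show that the present framework recovers it.

**COROLLARY 2.2.** *In Theorem 2.1, suppose also that for a.e. $t$,*

$$|\langle w,q\rangle|\le\kappa(t)\,|q|\,\varphi(|q|)\quad\text{for all }(w,q)\in\partial L(t,\bar x(t),\dot{\bar x}(t)),$$

*where $\kappa$ is integrable and $\varphi$ is positive and continuous with $\int_0^\infty ds/\varphi(s)=\infty$. Then $G=[a,b]$ or $G=\emptyset$. In particular, the normal conditions and* (c) *hold if $\dot{\bar x}(t)\in\operatorname{int}\operatorname{co}V(t)$ on a set of positive measure, or if $l$ is Lipschitz in one argument as in* (e).

The next corollary allows an arbitrary function $\omega$ in the generalized Tonelli-Morrey condition of [5].

**COROLLARY 2.3.** *Assume* (H1)–(H2), *and let $\bar x$ be a local minimizer for $\|\cdot\|$. Let $\kappa\ge0$ be integrable, and let $c$ and $\omega$ be as below. Suppose that for a.e. $t$, all $x\in\Omega_t$ and all $v$,*

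$$L(t,x,v)\ge-\kappa(t)-c|v|,$$
$$|w|\le\big(\kappa(t)+|v|+|L(t,x,v)|\big)\,\omega(|q|)\quad\text{for all }(w,q)\in\partial L(t,x,v).$$

*Then some $p$ as in Theorem 2.1 satisfies* (a)–(e) *with $V(t)$ replaced by $\operatorname{dom}L(t,\bar x(t),\cdot)$.*

**Hypotheses.** Let $c\ge0$, and let $\omega:[0,\infty)\to(0,\infty)$ be any continuous nondecreasing function.

(H1) The function $l:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{\infty\}$ is lower semicontinuous.

(H2) The function $L$ takes values in $\mathbb R\cup\{\infty\}$ and is $\mathcal L\times\mathcal B$-measurable. For a.e. $t$ it is lower semicontinuous on $\Omega_t\times\mathbb R^n$.

(H3) For a.e. $t$, one has $L(t,x,v)\ge\bar L(t)-c\,\delta(t)$ on $T(t)$.

(H4) For a.e. $t$ and all $(x,v)\in T(t)$,

$$|w|\le\delta(t)\,\omega(|q|)\quad\text{for all }(w,q)\in\partial L(t,x,v).$$

For linear $\omega$, (H4) is (1.1) with $\kappa/\delta$ essentially bounded, as in [12]. There is one difference: our tube includes the points where $L\le\bar L-\delta$. Example 7.3 shows that the theorem of [12] also needs a hypothesis at such points. The same example shows that (H3) cannot be omitted for general $\omega$.

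**The Method of Proof.** The usual approach penalizes the dynamics on all of $[a,b]$ and rescales the resulting multipliers. Linear growth is what makes this rescaling harmless. We work on short intervals instead. On such an interval we show that $L$ can be replaced by a Lipschitz integrand without destroying stationarity. We then replace that integrand by the linear expression $\frac d{dt}\langle p,x\rangle$. The new functional is again stationary and records the value of $p$ at the ends of the interval. The step can therefore be repeated on an adjacent interval, whose length depends only on $|p|$.

The tools are Ekeland's principle [8], Pasch-Hausdorff envelopes [14, Chap. 9], the quadratic decoupling familiar from fuzzy sum rules [6], and reduction to the theorem of [11], as in [9, 16]. The idea of starting at well-behaved times and continuing outward goes back to Tonelli; compare [7].

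## 3. Proof of the Main Result

Take $x-\bar x$ as the state and $\int_a^t\delta$ as the time. The time change and its inverse are absolutely continuous, and the Lagrangian becomes

$$\big[L(t,\bar x(t)+x,\dot{\bar x}(t)+\delta(t)v)-\bar L(t)\big]/\delta(t).$$

Subgradients $(w,q)$ become $(w/\delta,q)$, and the hypotheses and conclusions are preserved. Thus in Sections 3–6 we assume

$$\bar x=0,\qquad\bar L=0,\qquad l(0,0)=0,\qquad\delta=1.$$

We disregard the null set of times at which a hypothesis fails.

For $\rho\in[0,1)$ let $\beta(s)=(s-\rho)_+^2/(1-s)$ for $s<1$. For $\lambda\in(0,1]$ define

$$F(t,x,v):=\begin{cases}\lambda L(t,x,v)+\beta(L(t,x,v))+\beta(|v|)&\text{if }(x,v)\in T(t),\\ \infty&\text{otherwise.}\end{cases}\tag{3.1}$$

We take $\lambda=1$ in Sections 3 and 5. On a sublevel set of $F$, (H3) keeps $L$ and $|v|$ below some number less than $1$. Hence $F(t,\cdot,\cdot)$ is lower semicontinuous for $|x|<\varepsilon$. Also $F\ge\lambda L$, $F\ge-\lambda c$, and $F(t,0,0)=0$.

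Call $x$ an *$\eta$-minimizer* of a functional $J$ if $J[x]$ is finite and $J[y]+\eta\|y-x\|\ge J[x]$ for all $y$ near $x$. Call $J$ *stationary* if $J[0]$ is finite and there are $\eta_k$-minimizers $x_k$ with

$$\eta_k\to0^+,\qquad\|x_k\|\to0,\qquad J[x_k]\to J[0].$$

If $J$ is a finite sum of lower semicontinuous terms, each term then converges to its value at $0$.

A *partial adjoint arc* is a pair $(E,p)$ with three properties. First, $E\subseteq[a,b]$ is a finite union of disjoint nondegenerate compact intervals, and $p$ is absolutely continuous on each. Second, for a.e. $t\in E$,

$$\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial L(t,0,0)\},\qquad F(t,0,v)\ge\langle p(t),v\rangle\quad\forall v.\tag{3.2}$$

Third, the following functional is stationary:

$$J_{E,p}[x]:=l(x(a),x(b))+\int_{[a,b]\setminus E}F(t,x,\dot x)\,dt+\int_E\frac d{dt}\langle p,x\rangle\,dt.$$

Let $F^0$ denote (3.1) with $\rho=0$ and $\lambda=1$, so that $F\le F^0$. Put

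$$h(t,q):=\sup_{v\in V(t)}\{\langle q,v\rangle-F^0(t,0,v)\}.$$

This function is measurable in $t$, convex and $1$-Lipschitz in $q$, and $0\le h(t,0)\le c$. For $m=1,2,\dots$, let $R_m$ be the set of $\tau\in(a,b)$ such that every sufficiently short interval $I$ centered at $\tau$ satisfies

$$\int_Ih(t,q)\,dt>(c+4)|I|\quad\text{whenever }|q|=m.\tag{3.3}$$

These sets do not depend on $\rho$. The next two propositions, in which $\rho$ is fixed, are proved in Section 5.

**PROPOSITION 3.1.** *Given distinct points $\tau_i\in R_{m_i}$, $i=1,\dots,j$, there is a partial adjoint arc $(E,p)$ with $\tau_i\in E$ and $|p(\tau_i)|\le m_i$ for each $i$.*

**PROPOSITION 3.2.** *There is a nonincreasing function $\sigma:[0,\infty)\to(0,\infty)$ with the following property. Let $(E,p)$ be a partial adjoint arc, and let $I\subseteq[a,b]$ be a nondegenerate compact interval whose interior misses $E$. If an endpoint $s$ of $I$ lies in $E$ and $|I|\le\sigma(|p(s)|)$, then $p$ extends to a partial adjoint arc on $E\cup I$.*

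We also need a standard closure fact.

**LEMMA 3.3.** *Let arcs $p_k$ converge uniformly to $p$ on a compact interval. Suppose that $\dot p_k(t)\in\operatorname{co}W_k(t)$ a.e., where all the sets $W_k(t)$ lie in one ball. Then $p$ is Lipschitz and $\dot p(t)\in\operatorname{co}W(t)$ a.e., where $W(t)$ is the set of cluster points of sequences $w_k\in W_k(t)$.*

*Proof.* The $p_k$ have a common Lipschitz constant, and $W(t)$ is compact. For each rational vector $\nu$, Fatou's lemma on subintervals gives

$$\langle\nu,\dot p(t)\rangle\le\limsup_k\langle\nu,\dot p_k(t)\rangle\le\max_{w\in W(t)}\langle\nu,w\rangle\quad\text{a.e.}$$

The conclusion follows by separation. □

We now derive (a)–(e).

*Step 1: maximal continuation.* Start with a pair $(E,p)$ from Proposition 3.1. The complement of $E$ consists of finitely many gaps. Cycle repeatedly through the ends $s\in E$ of these gaps. At each one apply Proposition 3.2, taking $|I|$ to be the smaller of $\sigma(|p(s)|)$ and the current length of the gap.

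Each gap either disappears after finitely many steps or shrinks to a nonempty compact interval, possibly a point. In the second case the step lengths tend to $0$, so $|p|\to\infty$ along the successive positions of each moving end. Set $p=\infty$ on the residual intervals.

By (3.2) and (H4), $|\dot p|\le\omega(|p|)$ a.e. where $p$ is finite. Within an interval of finiteness this gives

$$|p(t)|\le C,\quad|t'-t|\le\frac1{\omega(C+1)}\quad\Longrightarrow\quad|p(t')-p(t)|\le\omega(C+1)|t'-t|.\tag{3.4}$$

Hence $|p(t)|\to\infty$ as $t$ approaches a residual interval. So $p$ is continuous into $\mathbb R^n\cup\{\infty\}$, and (3.4) holds throughout $[a,b]$.

If $p(a)$ and $p(b)$ are finite, then $a,b\in E$ at some finite stage. Let $x_k,\eta_k$ witness the stationarity of $J_{E,p}$ at that stage. Add to $x_k$ a piecewise affine function supported near $a$ and $b$, with endpoint values $\xi,\zeta$ and norm $2|\xi|+|\zeta|$. The integral terms change by $\langle p(b),\zeta\rangle-\langle p(a),\xi\rangle$. The sum rule therefore gives

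$$(p(a),-p(b))\in\partial l(x_k(a),x_k(b))+3\eta_k\mathbb B.$$

Since $l(x_k(a),x_k(b))\to0$, we obtain (b).

*Step 2: passage to the limit.* If all the sets $R_m$ are empty, take $p\equiv\infty$. Otherwise choose a countable set $\{\tau_i\}\subseteq\bigcup R_m$ containing a dense subset of each $R_m$. Let $m_i$ be the least index with $\tau_i\in R_{m_i}$. Let $p_j$ be given by Step 1 for $\rho=1-1/j$ and the points $\tau_i$ with $i\le j$.

By (3.4), the $p_j$ are equicontinuous in the chordal metric. A subsequence converges uniformly to a continuous map $p$. On compact subintervals of $G=\{p\ne\infty\}$, Lemma 3.3 gives absolute continuity and (a). Condition (b) passes to the limit. For each $v\in V(t)$ we have $F(t,0,v)=L(t,0,v)$ once $\rho$ is close to $1$, so (3.2) gives (c). By density and continuity, $|p|\le m$ on $R_m$.

Almost every $t\in(a,b)$ is a Lebesgue point of $h(\cdot,q)$ for all rational $q$. At such a point the averages of $h$ converge to $h(t,\cdot)$ uniformly on bounded sets. If also $0\in\operatorname{int}\operatorname{co}V(t)$, then $0$ is interior to the convex hull of finitely many points of $V(t)$. Hence $h(t,q)\to\infty$ as $|q|\to\infty$, and $t\in R_m\subseteq G$ for some $m$. This proves (d).

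*Step 3: Lipschitz endpoint costs.* Under the assumption in (e), extend the problem to $[a,b+1]$. Put $L=k|v|$ on $(b,b+1]$ and evaluate $l$ at $(x(a),x(b+1))$. After $\varepsilon$ is decreased, the zero arc is still a minimizer and the hypotheses still hold. Apply Steps 1 and 2 to this problem.

By (d), $p$ is finite a.e. on $[b,b+1]$. By (a), it is locally constant with $|p|\le k$ wherever it is finite there. By continuity it is a finite constant on $[b,b+1]$, so its restriction to $[a,b]$ has the required properties. The endpoint $a$ is handled in the same way, simultaneously if necessary.

This proves (a)–(e). The remaining assertions are proved in Section 6.

*Proof of Corollary 2.2.* By (a), $\big|\frac d{dt}|p|\big|\le\kappa\,\varphi(|p|)$ a.e. on $G$. Hence $\int_0^{|p(t)|}ds/\varphi(s)$, and with it $p$, is bounded on each component of $G$. By continuity each component is closed as well as open in $[a,b]$. Conditions (d) and (e) exclude $G=\emptyset$ in the stated cases. □

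*Proof of Corollary 2.3.* In the original variables put $\delta_j=j(1+\kappa+|\dot{\bar x}|+|\bar L|)$. Then (H3) and (H4) hold for $\delta_j$, with another constant $c$ and a multiple of $\omega$. Let $p_j$ be given by the theorem. By (a), $|\dot p_j|\le\delta_1\omega(|p_j|)$ for every $j$, so we can pass to the limit as in Step 2. This gives (a), (b), (e), and (c) on the whole domain.

For a.e. $t$ with $\dot{\bar x}(t)\in\operatorname{int}\operatorname{co}\operatorname{dom}L(t,\bar x(t),\cdot)$, condition (d) makes $p_j(t)$ finite for large $j$. Condition (c), applied to finitely many fixed velocities, bounds these values uniformly. Hence $p(t)$ is finite. □

## 4. On Lipschitz Envelopes

For real $N\ge1$ define

$$F_N(t,x,v):=\min_u\{F(t,x,u)+N|v-u|\}.\tag{4.1}$$

Only $u\in\mathbb B$ matters. So for $|x|<\varepsilon$ the minimum is attained and $F_N$ is lower semicontinuous in $(x,v)$. It is measurable in $t$ by the measurable projection theorem. Moreover

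$$-\lambda c+N(|v|-1)_+\le F_N(t,x,v)\le F(t,x,v).\tag{4.2}$$

Although (4.1) regularizes only in $v$, (H4) makes the result Lipschitz in $x$ too.

**LEMMA 4.1.** *There are $r_0\in(0,\varepsilon)$ and constants $k_N>0$, nondecreasing in $N$, such that for all $t$ and $|x|,|x'|\le r_0$:*

(i) $|F_N(t,x,v)-F_N(t,x',v')|\le k_N|x-x'|+N|v-v'|$ *for all $v,v'$.*

(ii) *Each $(w,q)\in\partial F_N(t,x,v)$ belongs to $\partial F(t,x,u)$ for some minimizer $u$ in* (4.1). *If $|q|<N$, one can take $u=v$.*

*If $\omega$ is a multiple of $1+s$, then $r_0$ and $k_N$ can be chosen independently of $\lambda$.*

*Proof.* Suppress $t$. The map $s\mapsto\lambda s+\beta(s)$ is an increasing $C^1$ diffeomorphism of $(-\infty,1)$ onto $\mathbb R$. Hence on $T(t)$,

$$\partial F(x,v)=\mu\,\partial L(x,v)+(0,e),\qquad\mu=\lambda+\beta'(L(x,v)),\quad e=\nabla_v\beta(|v|).\tag{4.3}$$

By (H4), every $(w,q)\in\partial F(x,v)$ satisfies $|w|\le\mu\,\omega((|q|+|e|)/\mu)$. Now $\mu\ge\lambda$, and $\mu$ and $e$ are bounded on sublevel sets of $F$. So there is a positive nondecreasing function $\Gamma$, independent of $t$, with

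$$|w|\le\Gamma(C)\quad\text{if }(w,q)\in\partial F(x,v),\ F(x,v)\le C,\ |q|\le C.\tag{4.4}$$

For linear $\omega$, the function $\Gamma$ can be taken independent of $\lambda$.

Let $(w,q)$ be a regular subgradient of $F_N$ at $(x,v)$, and let $u$ be a minimizer in (4.1). The inequality

$$F(x',u')\ge F_N(x',u'+v-u)-N|v-u|$$

is an equality at $(x',u')=(x,u)$. Thus $(w,q)$ is a regular subgradient of $F$ at $(x,u)$. Likewise $F_N(x,\cdot)\le F(x,u)+N|\cdot-u|$, with equality at $v$. Hence $|q|\le N$, and $|q|=N$ unless $u=v$.

Consider $\min\{F_1,1\}$ on $\{|x|<\varepsilon\}\times\mathbb R^n$. Where it equals its upper bound $1$, any regular subgradient is zero. Elsewhere its regular subgradients are regular subgradients of $F_1$, so they satisfy $|w|\le\Gamma(1)$ and $|q|\le1$. A finite lower semicontinuous function with bounded regular subgradients on an open convex set is Lipschitz, with the corresponding constants [6, Chap. 1]. Since $F_1(0,0)\le0$, it follows that

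$$F_1(x,0)<1\quad\text{for }|x|<2r_0:=\min\{\varepsilon,1/\Gamma(1)\}.$$

For each such $x$ there is $u_0\in\mathbb B$ with $F(x,u_0)<1$. So $F_N(x,v)$ is finite, and every minimizer $u$ in (4.1) satisfies

$$F(x,u)\le F(x,u_0)+N|u-u_0|\le1+2N.$$

By (4.4), the regular subgradients of $F_N$ satisfy $|w|\le k_N:=\Gamma(1+2N)$. This proves (i).

For (ii), take regular subgradients at points $(x_j,v_j)\to(x,v)$, with minimizers $u_j$ converging along a subsequence to some $u$. Then

$$F(x_j,u_j)\to F_N(x,v)-N|v-u|\le F(x,u).$$

Lower semicontinuity forces equality. So $u$ is a minimizer, and the assertions about regular subgradients pass to the limit. □

From now on, for $|x|>r_0$ we redefine $F(t,x,v)$ by replacing $x$ with its projection onto $r_0\mathbb B$. Then (i) and (4.2) hold globally. We use (ii) only for $|x|<r_0$.

The only necessary condition we import is the following special case of the main theorem of Ioffe and Rockafellar; see also [15, Chap. 7].

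**THEOREM 4.2** [11]. *Let $g:\mathbb R^{2n}\to\mathbb R\cup\{\infty\}$ be lower semicontinuous. Let $f(t,x,v)$ be measurable in $t$ and Lipschitz in $(x,v)$ uniformly in $t$, with $f(\cdot,0,0)$ integrable. If $x$ gives a finite local minimum of $g(x(s),x(s'))+\int_s^{s'}f(t,x,\dot x)\,dt$ for $\|\cdot\|$, then some arc $p$ satisfies $(p(s),-p(s'))\in\partial g(x(s),x(s'))$ and, a.e.,*

$$\dot p\in\operatorname{co}\{w:(w,p)\in\partial f(t,x,\dot x)\},\qquad f(t,x,v)\ge f(t,x,\dot x)+\langle p,v-\dot x\rangle\quad\forall v.$$

Suppose that $x$ is an $\eta$-minimizer of $g+\int_s^{s'}F_N$. Apply the theorem with $f=F_N+\eta|v-\dot x(t)|$, adding the endpoint part of the norm to $g$. The sum rule gives an arc $p$ with

$$\dot p\in\operatorname{co}\{w:(w,q)\in\partial F_N(t,x,\dot x)\text{ for some }q\in p+\eta\mathbb B\}\quad\text{a.e.},\tag{4.5}$$

$$F_N(t,x,v)\ge F_N(t,x,\dot x)+\langle p,v-\dot x\rangle-\eta|v-\dot x|\quad\forall v,\ \text{a.e.},\tag{4.6}$$

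$$(p(s),-p(s'))\in\partial g(x(s),x(s'))+\eta\mathbb B.\tag{4.7}$$

On a class of arcs with a prescribed endpoint, we always define $\eta$-minimizers by the metric $\int|\dot y-\dot x|$. The term $\eta\mathbb B$ in (4.7) is then absent.

From (4.5) we have $|\dot p|\le k_N$ and $|p|\le N+\eta$. Also, for a.e. $t$,

$$|p(t)|+\eta<N\quad\Longrightarrow\quad F_N(t,x,\dot x)=F(t,x,\dot x)\ \text{ and }\ |\dot x|<1.\tag{4.8}$$

Indeed, if $u$ is a minimizer for $F_N(t,x,\dot x)$, then $F_N(t,x,u)\le F_N(t,x,\dot x)-N|u-\dot x|$. Taking $v=u$ in (4.6) forces $u=\dot x$.

Under convexity, Lemma 4.1(ii) has a converse.

**LEMMA 4.3.** *Let $f$ be lower semicontinuous, bounded below and convex in $v$ on $U\times\mathbb R^n$, with $U$ open. Suppose that its envelope $f_N$, defined as in* (4.1), *is finite and continuous. If $(w,q)\in\partial f(x,v)$ and $|q|<N$, then $(w,q)\in\partial f_N(x,v)$.*

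*Proof.* It suffices to treat regular subgradients. By convexity,

$$f(x,u)+N|v-u|\ge f(x,v)+(N-|q|)|u-v|,$$

so $v$ is the unique minimizer for $f_N(x,v)$. As $(x',v')\to(x,v)$, the corresponding minimizers $u'$ are bounded, and their cluster points are minimizers at $(x,v)$. Thus $u'\to v$, and

$$\begin{aligned}f_N(x',v')\ge{}&f_N(x,v)+\langle w,x'-x\rangle+\langle q,v'-v\rangle+(N-|q|)|u'-v'|\\&-o(|x'-x|+|v'-v|+|u'-v'|).\end{aligned}$$

The positive multiple of $|u'-v'|$ absorbs the corresponding part of the error. □

## 5. Construction of Partial Adjoint Arcs

We first show that a Lipschitz part of a stationary functional can be linearized.

**LEMMA 5.1.** *Let $I=[s,s']\subseteq[a,b]$, and let $J=J'+\int_IF_N$ be stationary. Suppose that $J'$ is lower semicontinuous and depends only on the values of the arc outside $(s,s')$. Then there is an arc $p$ on $I$, satisfying* (4.5)–(4.6) *with $x=0$ and $\eta=0$, such that $J'[x]+\int_I\frac d{dt}\langle p,x\rangle\,dt$ is stationary. If $|p|<N$ on $I$, then $p$ satisfies* (3.2).

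*Proof.* Let $x$ be an $\eta$-minimizer of $J$, with $\eta>0$. For arcs $z$ on $[a,b]$ and $y$ on $I$, put

$$\gamma=(z(s)-y(s),\,z(s')-y(s')),\qquad D=\|z-x\|+\|y-x|_I\|,$$

$$\Theta_j(z,y)=J'[z]+\int_IF_N(t,y,\dot y)\,dt+j|\gamma|^2+2\eta D.$$

Add an affine function to $y$ so that it matches $z$ at $s$ and $s'$, and splice the result into $z$. The new arc $\hat z$ satisfies $\|\hat z-x\|\le D+2|\gamma|\le5D$. For some constant $C$ it also satisfies

$$J[\hat z]\le J'[z]+\int_IF_N(t,y,\dot y)\,dt+C|\gamma|.$$

Hence on a set $\{D\le r\}$, with $r>0$ independent of $j$,

$$\Theta_j\ge J[x]+\eta D-(C+2\eta)^2/(4j).$$

Apply Ekeland's principle on this set with constant $\eta$, starting from $(x,x|_I)$. It gives $(z_j,y_j)$ with $\Theta_j(z_j,y_j)\le J[x]$. Therefore $D\to0$ along this sequence, and $J'[z_j]\to J'[x]$ by lower semicontinuity.

For large $j$, the arc $y_j$ is a $3\eta$-minimizer of $\int_IF_N+j|\gamma(z_j,\cdot)|^2$. Let $p_j$ satisfy (4.5)–(4.7) for it, so that

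$$\big|(p_j(s),-p_j(s'))+2j\gamma(z_j,y_j)\big|\le3\eta.$$

Similarly, $z_j$ is a $3\eta$-minimizer of $J'+j|\gamma(\cdot,y_j)|^2$. Linearizing the quadratic term shows that $z_j$ is an $8\eta$-minimizer of

$$J'[z]+\langle p_j(s'),z(s')\rangle-\langle p_j(s),z(s)\rangle.$$

Carry this out along a sequence $x_k,\eta_k$ witnessing the stationarity of $J$, taking $j$ large enough for each $k$. After relabeling, $z_k\to0$, $y_k\to0$ and $J'[z_k]\to J'[0]$. Along a subsequence, $\dot y_k\to0$ a.e. and the bounded, equi-Lipschitz arcs $p_k$ converge uniformly to some $p$.

Since $F_N$ is continuous in $(x,v)$, its subgradient mapping has closed graph. Lemma 3.3 therefore gives (4.5) with $x=0$ and $\eta=0$, and (4.6) passes to the limit directly. Each $z_k$ is an $(8\eta_k+2\|p_k-p\|_\infty)$-minimizer of the functional in the statement, so that functional is stationary.

If $|p|<N$, then (4.8) gives $F_N(t,0,0)=0$. Now (3.2) follows from (4.6), Lemma 4.1(ii) and (4.3). □

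*Proof of Proposition 3.1.* Put $N=2+\max m_i$. Choose disjoint compact intervals $I_i$ centered at $\tau_i$ that satisfy (3.3) with $m=m_i$, and so short that $k_N|I_i|\le1/2$ and $\sum|I_i|\le r_0/2$.

**Claim.** *Suppose that $(x,p)$ satisfies* (4.5)–(4.6) *on $I=I_i$ with $\eta\le1/2$, and that $|x|\le|I|/(2N+3)$ at both ends of $I$. Then $|p(\tau_i)|<m_i$, and hence $|p|+\eta<N$ on $I$.*

To see this, let $q=p(\tau_i)$. Then $|q|\le N+1$, and $|p-q|\le1/2$ on $I$. For $v\in V(t)$ we have $|v|<1$ and $F_N(t,x,v)\le F^0(t,0,v)+k_N|x|$. So (4.6) gives

$$h(t,q)\le\langle q,\dot x\rangle+1+|\dot x|+k_N|x|-F_N(t,x,\dot x).$$

Now $\int_Ik_N|x|\le|I|/(2N+3)+\int_I|\dot x|$. By (4.2), $2|\dot x|-F_N(t,x,\dot x)\le c+2$. Integrating, we obtain

$$\int_Ih(t,q)\,dt\le(c+3)|I|+\frac{2|q|+1}{2N+3}|I|\le(c+4)|I|.$$

The integral is convex in $q$ and at most $c|I|$ at $q=0$. Thus (3.3) forces $|q|<m_i$, which proves the claim.

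Let $J$ be obtained from $l+\int_a^bF$ by replacing $F$ with $F_N$ on $E=\bigcup I_i$. Consider an arc $z$ with $\|z\|\le\min_i|I_i|/(2N+3)$. On each $I_i$, Ekeland's principle gives a $\frac12$-minimizer $y_i$ of $\int_{I_i}F_N$ among arcs with the same endpoints as $z$, at no greater cost than $z$. By the claim and (4.8), $F_N=F$ along $y_i$ and $|\dot y_i|<1$.

Splicing the $y_i$ into $z$ gives an arc $\hat z$ with $\|\hat z\|\le r_0$. The optimality of the zero arc yields

$$J[z]\ge l(\hat z(a),\hat z(b))+\int_a^bF(t,\hat z,\dot{\hat z})\,dt\ge0\ge J[0].$$

So $J$ is stationary. Apply Lemma 5.1 to $I_1,\dots,I_j$ in turn. The claim, with $x=0$, shows that the resulting arcs satisfy $|p(\tau_i)|<m_i$ and $|p|<N$. □

*Proof of Proposition 3.2.* We treat $I=[s,s']$; an interval to the left of $s$ is handled symmetrically. Put

$$q=p(s),\quad M=|q|,\quad K=2M+3,\quad N=3M+5,\quad\sigma(M)=\frac1{2k_N}.$$

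Write $J=J_{E,p}$. For $\theta\in I$, let $J_\theta\le J$ be obtained by replacing $F$ with $F_N$ on $[s,\theta]$, and let

$$\Phi_\theta[y]=\langle q,y(s)\rangle+\int_s^\theta F_N(t,y,\dot y)\,dt.$$

Suppose that $z$ is an arc on $[a,b]$ and $y$ is an arc on $[s,\theta]$ with $y(\theta)=z(\theta)$. Set $d=\int_s^\theta|\dot y-\dot z|$. Splice $y$ into $z$, removing the mismatch at $s$ by an affine correction on a subinterval of $E$ ending at $s$. The resulting arc $\hat z$ satisfies

$$\|\hat z-z\|\le2d,\qquad J_\theta[\hat z]=J_\theta[z]+\Phi_\theta[y]-\Phi_\theta[z].\tag{5.1}$$

Whenever (4.5)–(4.7) are applied to $\Phi_\theta$ with its right endpoint fixed, the adjoint arc $\pi$ satisfies

$$\pi(s)=q,\qquad|\pi|\le M+k_N|I|\le M+\tfrac12.\tag{5.2}$$

Let $x$ be an $\eta$-minimizer of $J$ with $\eta\le1/4$, the defining inequality being valid on a closed ball of radius $r$. Note that $|\dot x|<1$ a.e. on $I$. Consider the assertion

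$$(*_\theta)\qquad J_\theta[z]+\eta\|z-x\|\ge J[x]\quad\text{for all $z$ near }x.$$

It holds for $\theta=s$. Put $\Delta=r/(4K+8N)$. We show that $(*_\theta)$ implies $(*_{\theta'})$ for $\theta'=\min\{\theta+\Delta,s'\}$. Since $\Delta$ is fixed, finitely many steps then give $(*_{s'})$.

If $\theta>s$, then $(*_\theta)$ and (5.1) make $x$ a $2\eta$-minimizer of $\Phi_\theta$ with fixed right endpoint. By (4.6) and (5.2),

$$F_N(t,x,v)\ge F_N(t,x,\dot x)-(M+1)|v-\dot x|\quad\forall v,\ \text{a.e. }t\in[s,\theta].\tag{5.3}$$

For $\theta=s$ this statement is vacuous.

Now take $z$ near $x$. On arcs $y$ over $[s,\theta']$ with $y(\theta')=z(\theta')$, consider

$$\Phi_{\theta'}[y]+2\eta d+K(d-\Delta)_+,\qquad d=\int_s^{\theta'}|\dot y-\dot z|\,dt.$$

This functional is continuous, and it is bounded below because $K>M$. Ekeland's principle, started at $z$, gives a $\frac12$-minimizer $y$ with

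$$\Phi_{\theta'}[y]+2\eta d+K(d-\Delta)_+\le\Phi_{\theta'}[z].\tag{5.4}$$

In particular, $y$ is a $(K+1)$-minimizer of $\Phi_{\theta'}$. Since $M+\frac12+K+1<N$, relations (5.2) and (4.8) show that $F_N=F$ along $y$ and $|\dot y|<1$. Consequently

$$J[\hat z]=J_{\theta'}[\hat z]\le J_{\theta'}[z]-2\eta d.\tag{5.5}$$

We must check that $\hat z$ lies in the original ball of radius $r$. On $[s,\theta']$, both $\max|y-x|$ and $\int|\dot y-\dot x|$ are at most $d+\|z-x\|$. Use (5.3) on $[s,\theta]$, the bound $|\dot y-\dot x|\le2$ on $[\theta,\theta']$, and Lemma 4.1(i). They give

$$\Phi_{\theta'}[y]\ge\Phi_{\theta'}[x]-(2M+2)(d+\|z-x\|)-2N\Delta.$$

Together with (5.4), this yields

$$K(d-\Delta)\le(2M+2)d+2N\Delta+o(1)\quad\text{as }z\to x.$$

Hence $d\le(K+2N)\Delta+o(1)=r/4+o(1)$. So $\|\hat z-x\|\le r$ when $z$ is close enough to $x$. By (5.1) and (5.5),

$$J_{\theta'}[z]+\eta\|z-x\|\ge J[\hat z]+\eta\|\hat z-x\|\ge J[x],$$

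which is $(*_{\theta'})$.

Thus every $\eta$-minimizer of $J$ with $\eta\le1/4$ is an $\eta$-minimizer of $J_{s'}$. Write $J=J'+\int_IF$. Along a sequence witnessing the stationarity of $J$ we have $J'[x_k]\to J'[0]$. As $\int_IF_N$ is continuous, $J_{s'}=J'+\int_IF_N$ is stationary.

Lemma 5.1 now gives an arc $\pi$ on $I$ for which $J'[x]+\int_I\frac d{dt}\langle\pi,x\rangle\,dt$ is stationary. Adding a narrow tent function with value $\xi$ at $s$ changes this functional by $\langle p(s)-\pi(s),\xi\rangle$, and the tent has norm $2|\xi|$. Stationarity therefore forces $\pi(s)=p(s)$. Likewise $\pi(s')=p(s')$ if $s'\in E$. Finally $|\pi|\le M+\frac12<N$, so $\pi$ satisfies (3.2) and is the required extension. □

## 6. The Convex Case and the Case of Linear Growth

**The Hamiltonian Inclusion.** We use Rockafellar's theorem [13, Theorem 1.1] only for a function $f(x,v)$ that is Lipschitz on $\mathbb R^n\times\mathbb R^n$ and convex in $v$. If $f^*$ is its conjugate in $v$, the theorem states that

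$$\operatorname{co}\{w:(w,q)\in\partial f(x,v)\}=\operatorname{co}\{w:(-w,v)\in\partial f^*(x,q)\}.\tag{6.1}$$

Let $L$ be convex in $v$. Fix a time $t\in G$ at which (a) and (c) hold, suppress it, and put $q=p(t)$. If $L(0,v)<\infty$, an initial part of the segment from $0$ to $v$ lies in $V(t)$. So (c) extends to all $v$ by convexity, and $H(0,q)=0$.

Take $\rho=1/2$, $\lambda=1$ and $N=|q|+1$. Then $F$ is convex in $v$. By (4.3), Lemma 4.3 and (6.1),

$$\dot p(t)\in\operatorname{co}\{w:(-w,0)\in\partial F_N^*(0,q)\}.$$

Near $(0,q)$ the function $F_N^*$ is continuous and equals $F^*$. Moreover $F^*\le H$ there, and $F^*(0,q)=0$.

Let $(-w_j,v_j)\to(-w,0)$ be regular subgradients of $F^*$ at points $(x_j,q_j)\to(0,q)$. Then $v_j$ maximizes $\langle q_j,\cdot\rangle-F(x_j,\cdot)$, so

$$F(x_j,v_j)=\langle q_j,v_j\rangle-F^*(x_j,q_j)\to0.$$

For large $j$ we therefore have $|v_j|<1/2$ and $L(x_j,v_j)<1/2$. It follows that $F(x_j,\cdot)=L(x_j,\cdot)$ on an initial part of each segment from $v_j$ to a point of $\operatorname{dom}L(x_j,\cdot)$. By convexity, $v_j$ also maximizes $\langle q_j,\cdot\rangle-L(x_j,\cdot)$.

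Thus $H(x_j,q_j)=F^*(x_j,q_j)\to H(0,q)$. Since $H\ge F^*$, the vector $(-w_j,v_j)$ is a regular subgradient of $H$ at $(x_j,q_j)$. Hence $(-w,0)\in\partial H(0,q)$, which proves (a′).

**The Degenerate Conditions.** Let $\omega$ be a multiple of $1+s$. Wherever $L<0$, replace $L$ by $e^L-1$. This increases $L$, leaves the tube unchanged, and multiplies subgradients by factors in $(0,1]$. It preserves optimality, (H4), $\partial L(t,0,0)$ and $\partial^\infty L(t,0,0)$. It also ensures (H3) with $c=1$.

Take $\rho=0$, let $\lambda$ vary in (3.1), and put

$$\Theta_\lambda[x]=(\lambda l+l_+^2)(x(a),x(b))+\int_a^bF_1(t,x,\dot x)\,dt.$$

Suppose first that $\Theta_\lambda\ge0$ near $0$ for some $\lambda$. Then $F_1(t,0,0)=0$ a.e., so $u=0$ is the only minimizer for $F_2(t,0,0)$. The zero arc is also a local minimizer when $F_1$ is replaced by $F_2$. By Theorem 4.2, Lemma 4.1(ii) and (4.3), there is an arc $p$ such that $p/\lambda$ satisfies the normal conditions.

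Otherwise each $\Theta_\lambda$ takes negative values arbitrarily near $0$. On $\{\|x\|\le r_0\}$ we have $\Theta_\lambda\ge l_+^2-C\lambda$ for some constant $C$. As $\lambda\to0$, Ekeland's principle gives $\sqrt\lambda$-minimizers $x_\lambda\to0$ with $\Theta_\lambda[x_\lambda]<0$. In particular, $l(x_\lambda(a),x_\lambda(b))\to0$.

By optimality, $F_1$ and $F$ cannot agree a.e. along $x_\lambda$. So (4.8) shows that the associated arcs satisfy $\max|p_\lambda|\ge1-\sqrt\lambda$. They are bounded and $k_1$-Lipschitz. Along a sequence $\lambda\to0$, they converge uniformly to a nonzero arc $p$, and $\dot x_\lambda\to0$ a.e.

Any minimizer $u_\lambda$ for $F_1(t,x_\lambda,\dot x_\lambda)$ satisfies

$$\beta(L(t,x_\lambda,u_\lambda))+|u_\lambda-\dot x_\lambda|\le\lambda+k_1|x_\lambda|+|\dot x_\lambda|\to0.$$

Hence $u_\lambda\to0$ and, by lower semicontinuity, $L(t,x_\lambda,u_\lambda)\to0$. In (4.3) we then have $\mu\to0^+$ and $e\to0$. By Lemma 4.1(ii), all cluster points of the subgradients in (4.5) lie in $\partial^\infty L(t,0,0)$. Lemma 3.3 gives the degenerate form of (a).

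Since $\partial(\lambda l+l_+^2)=(\lambda+2l_+)\partial l$, relation (4.7) gives the degenerate form of (b). The proof of Theorem 2.1 is complete. □

## 7. Sharpness of the Growth Conditions

In each example $n=1$, $\bar x=0$, and $L$ is convex in $v$ and epi-continuous in $x$. The function $l$ is the indicator of the stated endpoint constraints.

**Example 7.1 (the Osgood condition).** Let $\omega$ satisfy $b:=\int_1^\infty ds/\omega(s)<\infty$. Let $P$ solve $\dot P=\omega(P)$ with $P(0)=1$, so that $P\to\infty$ at $b$. Put $r=P^{-4}$. Impose $x(0)=x(b)=0$, and let

$$L(t,x,v)=\max\{Pv-\dot Pr,\ 2Pv+2\dot P\min(x,r)\}\quad\text{if }v\ge\dot r,$$

with $L=\infty$ otherwise.

At $v=\dot r$ the first entry equals $-5\dot Pr$ and the second is at most $-6\dot Pr$. So a subgradient with $w\ne0$ can occur only where $v>\dot r$. There $q\ge P$ and $|w|\le2\dot P\le2\omega(|q|)$. Thus (H1)–(H4) hold with $\delta=2+\dot Pr$ and $c=5$.

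For an arc of finite cost, $\dot x\ge\dot r$ and $x(b)=0$ give $x\le r$. Hence $\int_0^tL\ge2P(t)x(t)$. Also $P\dot x\le L+\dot Pr$, so $P\dot x_+$ is integrable and

$$-P(t)x(t)\le\int_t^bP\dot x_+\to0\quad\text{as }t\to b.$$

Therefore $\Lambda[x]\ge0=\Lambda[0]$.

Near $(0,0)$, the function $L(t,\cdot,\cdot)$ is linear with gradient $(2\dot P,2P)$. So $0\in\operatorname{int}V(t)$ for all $t<b$, but (a) forces $p=2P$, which is unbounded. Both the normal and the degenerate conditions fail, and $G=[0,b)$.

**Example 7.2 (the degenerate alternative).** Let $\omega(s)/s\to\infty$. On $[0,1]$ put $m(t)=1/(1-t)$. Choose a nondecreasing function $M\ge m$ such that $\omega(s)\ge m(t)s$ for all $s\ge M(t)$. Let $g(t,x)$ be the projection of $-m(t)x$ onto $[-\frac1{2M(t)},\frac1{2M(t)}]$. Impose $x(0)=x(1)=0$, and let

$$L(t,x,v)=\max\{-M(t)v,-1\}\quad\text{if }v\ge g(t,x),$$

with $L=\infty$ otherwise.

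A subgradient with $w\ne0$ occurs only at $v=g$. It has the form $(s\gamma,-M-s)$ with $s\ge0$ and $|\gamma|\le m$. So (H1)–(H4) hold with $\delta=c=1$.

A feasible arc is nonnegative, because $\dot x>0$ wherever $x<0$. It then satisfies $\dot x\ge-mx$, so $mx$ is nondecreasing. On the other hand, $\dot x\ge-1/(2M)$ and $x(1)=0$ give $mx\le1/(2M)\to0$. Thus $0$ is the only feasible arc.

The normal conditions require $p\le-M$, which no arc satisfies. The degenerate conditions require $\dot p=mp$, which no nonzero arc satisfies. So even when $\omega$ obeys the Osgood condition, the case $G=\emptyset$ cannot be replaced by the degenerate conditions.

**Example 7.3 (the lower bound and the tube).** With the same $m$, put $g(t,x)=x+(m(t)x-1)_+$. Let $L=-m(t)v$ if $v\ge g(t,x)$, and $L=\infty$ otherwise. Impose $x(0)=0$ and leave $x(1)$ free.

Feasible arcs are nonnegative and nondecreasing. If $x(t_0)>0$, then $\dot x\ge m\,x(t_0)-1$ after $t_0$, which is not integrable. So $0$ is the only feasible arc.

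The subgradients have the form $(s\gamma,-m-s)$ with $s\ge0$ and $1\le\gamma\le1+m$. Hence (H4) holds with $\delta=1$ and $\omega(s)=(1+s)^2$. But (a) forces $p\le-m$ on $G$, which is incompatible with (e). Thus (H3) cannot be omitted.

At points where $|L|<1$ we have $x\le v<1/m$, so $\gamma=1$ and $|w|\le|q|$. Hypothesis (H5) of [12], read literally in its April 1995 preprint form, therefore holds with $\kappa=\delta=1$. Yet the normal conditions fail, and the degenerate ones reduce to $\dot p=-p$, $p(1)=0$. This is why $T(t)$ restricts $L$ only from above.

## 8. Application: Locally Lipschitz Hamiltonians

Clarke's strong Lipschitz condition asks that $H(t,\cdot,q)$ be Lipschitz of rank $\kappa(t)(1+|q|)$. In the next result the rank may grow with $|q|$ at any rate.

**THEOREM 8.1.** *Assume* (H1)–(H2). *Let $L$ be convex in $v$, and let $\bar x$ be a local minimizer for $\|\cdot\|$. Suppose that $H(t,\cdot,\cdot)$ is finite on $\Omega_t\times\mathbb R^n$ and that $H(t,\bar x(t),0)$ is integrable. Suppose also that for each integer $N\ge1$ there is an integrable $\kappa_N$ with*

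$$|H(t,x,q)-H(t,x',q)|\le\kappa_N(t)|x-x'|\qquad(x,x'\in\Omega_t,\ |q|\le N).$$

*Then some $p$ as in Theorem 2.1 satisfies* (a), (a′), (b), (e), *and* (c) *for all $v$. It is finite at almost every $t$ for which $\dot{\bar x}(t)\in\operatorname{int}\operatorname{dom}L(t,\bar x(t),\cdot)$.*

*Proof.* Put

$$\delta=1+|\bar L|+|H(\cdot,\bar x,0)|+\sum_N2^{-N}\frac{\kappa_N}{1+\|\kappa_N\|_{L^1}}.$$

The inequality $L(t,x,v)\ge-H(t,x,0)\ge-H(t,\bar x(t),0)-\varepsilon\kappa_1(t)$ gives (H3). By convex duality, the envelope of $L$ is

$$L_N(t,x,v)=\max_{|q|\le N}\{\langle q,v\rangle-H(t,x,q)\}.$$

It is Lipschitz of rank $\kappa_N(t)$ in $x$ and of rank $N$ in $v$. By Lemma 4.3, every $(w,q)\in\partial L$ with $|q|<N$ satisfies

$$|w|\le\kappa_N(t)\le2^N(1+\|\kappa_N\|_{L^1})\,\delta(t).$$

This is (H4) for a suitable $\omega$. Finally, a convex function is continuous on the interior of its domain, so the stated interiority gives $\dot{\bar x}(t)\in\operatorname{int}V(t)$. Apply Theorem 2.1. □

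The theorem covers Hamiltonians $\sum_i\alpha_i(x)\psi_i(q)$ with finitely many terms, where the $\psi_i$ are finite convex functions and the $\alpha_i\ge0$ are locally Lipschitz and may vanish.

For instance, let $H(x,q)=|x|\psi(q)$ on $\mathbb R\times\mathbb R$, with $\psi$ differentiable, convex and superlinear. For $x>0$, the vector $(-\psi(q),q)$ is a regular subgradient of $L$ at $(x,x\psi'(q))$. Letting $x\to0$ shows that it belongs to $\partial L(0,0)$ for every $q$. So (1.1) fails at $(0,0)$ for every value of $\kappa$. Theorem 8.1 still applies, and for $\psi(q)=|q|\log(1+|q|)$ so does Corollary 2.2.
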